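\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{{\mathbf E}}
\newcommand{\PP}{{\mathbf P}}
\newcommand{\RR}{{\mathbf R}}

\title{Odd Taylor polynomials and fastest mixing on a path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Fill and Kahn: at every time, the law of a symmetric birth-and-death chain on $\{0,\ldots,n\}$ started at $0$ majorizes the law of the chain that crosses each edge with probability $1/2$. We write the tail probabilities of both chains as sums over the same walks and compare the sums term by term. The comparison reduces to the fact that the exponential function lies above its Taylor polynomials of odd degree.

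Stochastic monotonicity plays no role in the proof. As a consequence, the chain that Fill and Kahn showed to be fastest among monotone birth-and-death chains with a given log-concave stationary distribution is also fastest among all birth-and-death chains with that stationary distribution.
\end{abstract}

\section{Introduction and summary}

Boyd, Diaconis and Xiao~\cite{BDX} asked how to assign transition probabilities to the edges of a graph so that the resulting reversible Markov chain approaches a prescribed stationary distribution as quickly as possible. They measured speed by the second-largest eigenvalue modulus (SLEM). For the path $\{0,\ldots,n\}$ and the uniform distribution, Boyd, Diaconis, Sun and Xiao~\cite{BDSX} showed that the SLEM is minimized by the \emph{uniform chain} $U$. This chain moves to each neighboring state with probability $1/2$, and so holds only at $0$ and at $n$.

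Answering a question of Diaconis, Fill and Kahn~\cite[Theorem~4.3]{FK} proved that $U$ is also optimal at each fixed time. If $X$ is any birth-and-death chain on the path with symmetric kernel, and both chains start at $0$, then the probability mass function (p.m.f.) of $X_t$ majorizes that of $U_t$ for every $t$. Hence $U_t$ is at least as close to uniform as $X_t$ in total variation, separation, every $L^p$-distance, Hellinger distance and Kullback--Leibler divergence; see~\cite[Example~3.8]{FK}.

The proof in~\cite{FK}, which is the only one we know of, has two stages. For even $t$, it computes the two-step kernel, checks that this kernel is stochastically monotone, and applies a theory of comparison inequalities. Odd $t$ takes six further lemmas (Lemmas~4.4--4.9 there). These distinguish the edges whose probability exceeds $1/2$ from the others, and locate the first place where the two kinds stop alternating.

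The proof given here treats all times and all kernels at once. It uses no two-step kernel, no stochastic monotonicity, no comparison inequality and no classification of edges. In their place are two short lemmas. Section~\ref{Sodd} contains the first, an inequality that follows from Taylor's theorem. Section~\ref{Spath} contains the second, which solves the one-step recursion for $\PP(X_t\ge k)$, and deduces the theorem (Theorem~\ref{Tmain}). These two sections are self-contained. The sources of the ideas they use are given in Remarks~\ref{RHunter} and~\ref{Rcredit}.

Section~\ref{Slogconcave} is a by-product and is not needed for the main theorem. For a log-concave p.m.f.\ $\pi$, Fill and Kahn~\cite[Section~5.1]{FK} found the fastest-mixing \emph{monotone} birth-and-death chain started at $0$ with stationary distribution $\pi$. We show (Theorem~\ref{Tlogconcave}) that their chain remains fastest when nonmonotone competitors are admitted. For the corresponding SLEM problem, see Jafarizadeh~\cite[Section~6.1]{J}.

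\section{An inequality for odd coefficients}\label{Sodd}

For real numbers $a_1,\ldots,a_\ell$, define $c_r=c_r(a_1,\ldots,a_\ell)$ by the power series expansion
\begin{equation}\label{cdef}
\sum_{r\ge0}c_rz^r=\frac1{1-z}\prod_{j=1}^{\ell}\frac{1-a_j}{1-a_jz}.
\end{equation}
Note that $c_r(0,\ldots,0)=1$ for every $r\ge0$.

\begin{lemma}\label{Lodd}
If $a_1,\ldots,a_\ell\le1$ and $r$ is odd, then $c_r(a_1,\ldots,a_\ell)\le1$.
\end{lemma}

\begin{proof}
If some $a_j$ equals $1$, then $c_r=0$. Otherwise let $Y:=\sum_ja_j\xi_j$, where the $\xi_j$ are independent exponential random variables with mean $1$. Then
\[
\EE e^{zY}=\prod_{j=1}^{\ell}\frac1{1-a_jz},
\]
both for $z$ near $0$ and for $z=1$. So the product over $j$ in~\eqref{cdef} is $\EE e^{zY}/\EE e^Y$. Dividing a power series by $1-z$ replaces its coefficients by their partial sums, whence
\[
c_r=\frac{\EE\,[\,1+Y+\cdots+Y^r/r!\,]}{\EE e^Y}.
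\]
By Taylor's theorem, for each real $y$ there is a real $\theta$ with
\[
e^y-\Bigl(1+y+\cdots+\frac{y^r}{r!}\Bigr)=e^{\theta}\frac{y^{r+1}}{(r+1)!}.
\]
This is nonnegative because $r+1$ is even. Hence $c_r\le1$.
\end{proof}

\begin{remark}\label{RHunter}
The number $\EE Y^m/m!$ is the complete homogeneous symmetric polynomial of degree $m$ in $a_1,\ldots,a_\ell$. This representation appears in Barvinok~\cite[Lemma~3.1]{B}. It gives a known proof of Hunter's theorem~\cite{H} that these polynomials are nonnegative for even $m$; see~\cite[Section~2.2 and Remark~12]{ACGV}. Lemma~\ref{Lodd} applies the same device to a Taylor remainder.
\end{remark}

\section{Optimality of the uniform chain}\label{Spath}

Fix $n\ge1$. A p.m.f.\ $\mu$ on $\{0,\ldots,n\}$ \emph{majorizes} a p.m.f.\ $\nu$ if, for each $k=1,\ldots,n$, the sum of the $k$ largest values of $\mu$ is at least the sum of the $k$ largest values of $\nu$; see~\cite{MO}. Our goal is the following result.

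\begin{theorem}[Fill and Kahn]\label{Tmain}
Let $K$ be any symmetric birth-and-death kernel on $\{0,\ldots,n\}$. Start both the chain $X$ with kernel $K$ and the uniform chain $U$ at $0$. Then, for every $t\ge0$, the p.m.f.\ $\pi_t$ of $X_t$ majorizes the p.m.f.\ $\sigma_t$ of $U_t$.
\end{theorem}

We parameterize the kernel by writing
\[
K(k-1,k)=K(k,k-1)=\frac{1-x_k}2\qquad(k=1,\ldots,n).
\]
Thus $x_k\le1$, and the uniform chain is the case $x_k\equiv0$. For $k=0,\ldots,n+1$, put
\[
T_t(k):=\PP(X_t\ge k),\qquad u_t(k):=\PP(U_t\ge k).
\]
For $1\le k\le n$, let $W(k,\ell)$ be the set of walks $w=(w_0,\ldots,w_\ell)$ with steps $\pm1$ such that $w_0=k$, $w_\ell=0$ and $w_0,\ldots,w_{\ell-1}\in\{1,\ldots,n\}$. Clearly
\begin{equation}\label{parity}
W(k,\ell)\text{ is empty unless }\ell\equiv k\pmod2.
\end{equation}

\begin{lemma}\label{Lwalks}
For $t\ge0$ and $1\le k\le n$,
\begin{equation}\label{walks}
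T_t(k)=\sum_{\ell=1}^t\ \sum_{w\in W(k,\ell)}2^{-\ell}\,c_{t-\ell}(x_{w_0},\ldots,x_{w_{\ell-1}}).
\end{equation}
\end{lemma}

\begin{proof}
Mass enters or leaves $\{k,\ldots,n\}$ only along the edge from $k-1$ to $k$, so
\begin{equation}\label{flow}
T_{t+1}(k)-T_t(k)=\frac{1-x_k}2\,\bigl[\pi_t(k-1)-\pi_t(k)\bigr].
\end{equation}
Since $\pi_t(i)=T_t(i)-T_t(i+1)$, this says that
\begin{equation}\label{rec}
T_{t+1}(k)=x_kT_t(k)+\frac{1-x_k}2\,\bigl[T_t(k-1)+T_t(k+1)\bigr].
\end{equation}
Also $T_0(k)=0$. The formal power series $G_k:=\sum_{t\ge0}T_t(k)z^t$ therefore satisfy
\[
G_k=\frac z2\cdot\frac{1-x_k}{1-x_kz}\,(G_{k-1}+G_{k+1})\quad(1\le k\le n),
\qquad G_0=\frac1{1-z},\qquad G_{n+1}=0.
\]
Substitute the first equation into itself repeatedly, stopping in each term when the index reaches $0$ or $n+1$. The terms that have not stopped after $m$ rounds are divisible by $z^m$, so we obtain
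\[
G_k=\sum_{\ell\ge1}\ \sum_{w\in W(k,\ell)}\Bigl(\frac z2\Bigr)^{\ell}\frac1{1-z}\prod_{j=0}^{\ell-1}\frac{1-x_{w_j}}{1-x_{w_j}z}.
\]
Taking the coefficient of $z^t$ gives~\eqref{walks}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tmain}]
For the uniform chain every factor $c_{t-\ell}$ in~\eqref{walks} equals $1$, so
\[
u_t(k)=\sum_{\ell=1}^t2^{-\ell}\,|W(k,\ell)|\qquad(1\le k\le n).
\]
If $t+k$ is odd, then by~\eqref{parity} the index $t-\ell$ is odd in every term of~\eqref{walks}. Lemma~\ref{Lodd} therefore gives
\begin{equation}\label{tails}
T_t(k)\le u_t(k)\qquad\text{whenever $t+k$ is odd}.
\end{equation}
(For $k=0$ and $k=n+1$ the two sides are trivially equal.) Moreover, \eqref{flow} applied to $U$ gives
\begin{equation}\label{shape}
\sigma_t(k-1)-\sigma_t(k)=2\bigl[u_{t+1}(k)-u_t(k)\bigr]=2^{-t}\,|W(k,t+1)|\qquad(1\le k\le n).
\end{equation}
This is nonnegative, and by~\eqref{parity} it vanishes when $t+k$ is even.

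Now fix $1\le k\le n$. Since $\sigma_t$ is nonincreasing, its $k$ largest values sum to $1-u_t(k)$. We must find $k$ states whose mass under $\pi_t$ is at least this large. If $t+k$ is odd, then by~\eqref{tails} the states $0,\ldots,k-1$ will do. If $t+k$ is even, then $\sigma_t(k-1)=\sigma_t(k)$, and~\eqref{tails} applies at $k\pm1$. Hence
\begin{align*}
1-u_t(k)&=1-\frac{u_t(k-1)+u_t(k+1)}2\\
&\le1-\frac{T_t(k-1)+T_t(k+1)}2
=\sum_{i=0}^{k-2}\pi_t(i)+\frac{\pi_t(k-1)+\pi_t(k)}2.
\end{align*}
So we may take the states $0,\ldots,k-2$ together with whichever of $k-1$ and $k$ has the larger mass.
\end{proof}

\begin{remark}\label{Rcredit}
(a) Inequality~\eqref{tails} is Lemma~4.9 of~\cite{FK}, where it is the outcome of both stages described in the introduction. What is new here is its direct derivation from Lemmas~\ref{Lodd} and~\ref{Lwalks}. The two properties of $\sigma_t$ read off from~\eqref{shape} are in Lemma~4.4 of~\cite{FK}, and the last paragraph of our proof is Fill and Kahn's concluding step.

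(b) If every $x_k$ is nonnegative, then~\eqref{rec} expresses Siegmund duality~\cite{S}. The dual is a simple random walk that holds at $k$ with probability $x_k$ and is absorbed at $0$ and $n+1$. In that case $c_r$ is the probability that the total delay along a given walk is at most $r$, so $c_r\le1$ is obvious. Lemma~\ref{Lodd} says that for odd $r$ the bound survives when some ``holding probabilities'' are negative. For even $r$ it can fail, since $c_r(a)=1-a^{r+1}$ when $\ell=1$. This explains the parity condition in~\eqref{tails}.
\end{remark}

\section{Log-concave distributions without monotonicity}\label{Slogconcave}

Let $\pi>0$ be a log-concave p.m.f.\ on $\{0,\ldots,n\}$, and set
\[
\alpha_k:=\frac{\pi(k)}{\pi(k-1)+\pi(k)},\qquad\beta_k:=1-\alpha_k\qquad(k=1,\ldots,n).
\]
Log-concavity says that $\alpha_k$ is nonincreasing in $k$, that is, $\alpha_{k+1}+\beta_k\le1$ for $1\le k<n$. So there is a birth-and-death kernel $K_\pi$ with $K_\pi(k-1,k)=\alpha_k$ and $K_\pi(k,k-1)=\beta_k$. It is reversible with respect to $\pi$, and it is the kernel of~\cite[Theorem~5.1]{FK}. In this section $U$ denotes the chain with kernel $K_\pi$, and $\pi_t,\sigma_t,T_t,u_t$ are defined from $X$ and $U$ as before.

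\begin{theorem}\label{Tlogconcave}
Let $X$ be any birth-and-death chain on $\{0,\ldots,n\}$ for which the log-concave p.m.f.\ $\pi$ is stationary, and start $X$ and $U$ at $0$. Then, for every $t\ge0$ and every convex $\phi:\RR\to\RR$,
\begin{equation}\label{convex}
\sum_i\pi(i)\,\phi\Bigl(\frac{\sigma_t(i)}{\pi(i)}\Bigr)\le\sum_i\pi(i)\,\phi\Bigl(\frac{\pi_t(i)}{\pi(i)}\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Let $K$ be the kernel of $X$. In stationarity the two flows across each edge balance, so there are numbers $x_k\le1$ with
\[
K(k-1,k)=(1-x_k)\alpha_k,\qquad K(k,k-1)=(1-x_k)\beta_k.
\]
Again $U$ is the case $x_k\equiv0$. Equations~\eqref{flow} and~\eqref{rec} become
\begin{align}
T_{t+1}(k)-T_t(k)&=(1-x_k)\bigl[\alpha_k\pi_t(k-1)-\beta_k\pi_t(k)\bigr],\label{flow2}\\
T_{t+1}(k)&=x_kT_t(k)+(1-x_k)\bigl[\alpha_kT_t(k-1)+\beta_kT_t(k+1)\bigr].\notag
\end{align}
The proof of Lemma~\ref{Lwalks} now gives~\eqref{walks} with $2^{-\ell}$ replaced by a weight $P(w)$. This weight is the product of a factor $\alpha_j$ for each step $j\to j-1$ of $w$ and a factor $\beta_j$ for each step $j\to j+1$. It is positive and does not depend on the $x_k$, so Lemma~\ref{Lodd} again yields~\eqref{tails}.

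Put $g:=\sigma_t/\pi$. Since $\alpha_k\pi(k-1)=\beta_k\pi(k)$, equation~\eqref{flow2} applied to $U$ gives
\[
\beta_k\pi(k)\bigl[g(k-1)-g(k)\bigr]=u_{t+1}(k)-u_t(k)=\sum_{w\in W(k,t+1)}P(w).
\]
Hence $g(k)\le g(k-1)$, with equality when $t+k$ is even. Let $s_i$ be the right derivative of $\phi$ at $g(i)$. Then also $s_k\le s_{k-1}$, with equality when $t+k$ is even. By convexity and summation by parts, the right side of~\eqref{convex} minus the left side is at least
\[
\sum_{i=0}^ns_i\bigl[\pi_t(i)-\sigma_t(i)\bigr]=\sum_{k=1}^n(s_{k-1}-s_k)\bigl[u_t(k)-T_t(k)\bigr].
\]
The terms with $t+k$ even vanish, and the others are nonnegative by~\eqref{tails}.
\end{proof}

\begin{remark}
Taking $\phi(y)=|y-1|^p$ shows that $K_\pi$ minimizes the $L^p(\pi)$-distance from stationarity at every time, for $1\le p<\infty$ and hence for $p=\infty$. The case $p=1$ is total variation. For separation, let $m:=\min_i\pi_t(i)/\pi(i)$ and $\phi(y)=\max\{m-y,0\}$. The right side of~\eqref{convex} is then $0$, which forces $\min_i\sigma_t(i)/\pi(i)\ge m$. Thus all three senses of optimality obtained in~\cite[Section~5.1]{FK} (total variation, separation and $L^2$) hold without the restriction to monotone chains.
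\end{remark}

\end{document}
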